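# Transfer Learning from a Source Network That Looks Like Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jalan, Mazumdar, Mukherjee and Sarkar estimate a target network on $n$ nodes from its subgraph on $n_Q=o(n)$ nodes and a fully observed source network. Their algorithms fix neighborhoods or communities from the source before using the target. We ask whether this order loses anything. For stochastic block models whose source is a thinned or noisy copy of the target, we determine the minimax rate both with and without this restriction. The two rates agree for all parameters if and only if $n_Q=O(\sqrt{n\log n})$. Beyond that point, their largest ratio is of order $(n_Q^2/(n\log n))^{1/3}$. Once $n_Q\gg\sqrt n\log n$, a source can be statistically indistinguishable from an Erdős–Rényi graph and still allow vanishing error. For $n_Q\gg n^{3/4}\sqrt{\log n}$ we achieve this in polynomial time, and a low-degree lower bound matches the exponent $3/4$. The two minimax rates can also differ polynomially for Hölder models of fixed dimension.

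## 1 Introduction

A common recipe in transfer learning is to learn a representation from plentiful source data, freeze it, and fit the scarce target data on top. Jalan, Mazumdar, Mukherjee and Sarkar [JMMS24] brought transfer learning to latent variable network models. Their motivation was metabolic networks, where an experiment reveals only the interactions among a few chosen metabolites. Both of their algorithms follow the recipe: one ranks the neighbors of each node in the source, and the other clusters the source. The target then attaches edge probabilities to this structure.

In this paper we ask: *can the small target be needed in order to read the large source?* One might expect not, since the target data touch a vanishing fraction of the nodes. We show that this expectation is right up to $\sqrt{n\log n}$ target nodes and wrong beyond.

**Transfer learning on networks.** Nodes have i.i.d. latent variables $x_1,\dots,x_n$. The source and target have edge probabilities $P_{ij}=f_P(x_i,x_j)$ and $Q_{ij}=f_Q(x_i,x_j)$, for symmetric $f_P,f_Q$. A set $S\subset[n]$ of size $m=n_Q$ is drawn independently and uniformly. We observe $S$, a graph $A_P$ drawn from $P$, and a graph $A_Q$ drawn from $Q[S,S]$. All edges are conditionally independent. The loss is
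$$\ell(\hat Q)=n^{-2}\|\hat Q-Q\|_F^2 .$$

**Definition 1.1 (Source-first estimator).** An estimator $\hat Q$ is *source-first* if its columns lie in a subspace of $\mathbb R^n$ that has dimension at most $n/10^4$ and depends only on $(A_P,S)$.

The subspace is the frozen representation. Inside it, the estimator may use all the data and unlimited computation. Algorithm 1 of [JMMS24] has the form $WA_QW^T$ off the diagonal, where $W\in\mathbb R^{n\times m}$ is computed from $(A_P,S)$. Their Algorithm 2 is constant on estimated source communities. Both are therefore source-first, apart from that diagonal.

**Theorem 1.2 (Corollaries 3.3 and 4.3, Informal).** *Consider stochastic block models whose source is a thinned or noisy copy of the target, and let $m=o(n)$.*

1. *Source-first estimators attain the minimax rate for all parameters if and only if $m=O(\sqrt{n\log n})$.*
2. *If $m\gg\sqrt n\log n$, there is a random model in which $A_P$ is within $o(1)$ total variation of an Erdős–Rényi graph and every source-first estimator has error $\Omega(1)$, yet error $o(1)$ is attainable.*
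3. *If $m\gg n^{3/4}\sqrt{\log n}$, there is such a model in which error $o(1)$ is attainable in polynomial time.*

**Relationship between source and target.** [JMMS24] use the graph distance $d_P(i,j)=\sum_{l\ne i,j}((P^2)_{il}-(P^2)_{jl})^2$. Their rankings assumption asks that the bottom $h$-quantile of $d_P(i,\cdot)$ lie in the bottom $Ch$-quantile of $d_Q(i,\cdot)$. We consider sources that rank *pairs* of nodes as the target does.

**Definition 1.3 (Monotone source).** The source is *monotone* if $P_{ij}=g(Q_{ij})$, where $g:[0,1]\to[0,1]$ has all difference quotients in $[b,Lb]$ for some $b>0$ and a constant $L$. Its *strength* is $\gamma=b^2/g(1)\le1$. It is *affine* if $g(q)=a+bq$ and $g(1/2)\le1/2$.

This covers three examples from [JMMS24].

- A thinned copy $P=\rho Q$ is affine with $\gamma=\rho$. Here $d_P=\rho^4d_Q$, so the rankings assumption holds at every quantile with $C=1$. Parts 2 and 3 of Theorem 1.2 use this source.
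- A copy with edges flipped at rate $p_{\rm flip}<1/2$, as in their oracle baseline, is affine with $\gamma\asymp(1-2p_{\rm flip})^2$.
- Two latent distance models on the sphere with different fixed scales form a monotone pair.

Our contributions are the following.

**(1) Algorithm for Latent Variable Models.** Algorithm 1 estimates the sampled target first and then matches the source to it. It runs in polynomial time and does not need to know $g$ (Theorem 2.1).

**(2) Minimax Rates.** For block models we find the unrestricted and source-first minimax rates up to constants, with no separation assumption (Theorem 3.2). We also separate the two rates for Hölder models (Proposition 3.5).

**(3) Sources That Look Like Noise.** We show that an undetectable source can suffice for transfer (Theorem 4.2 and Corollary 4.3), and we prove a low-degree lower bound in the same model (Theorem 4.4).

Appendix A contains the proofs.

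### 1.1 Other Related Work

For block models, [JMMS24] prove a lower bound of $k_Q^2/n_Q^2$, where $k_Q$ is the number of target communities. They attain it up to a logarithm when each graph can be clustered exactly by itself. Their signal condition allows only $O(\sqrt n)$ source communities. The follow-up [JJM+25] fits the target within singular subspaces of the source, so it is also source-first. [WCMC25] align separately smoothed graphs by optimal transport in order to estimate the smaller one. [CTD26] fit a target subnetwork jointly with proxy embeddings, and [CN26] find when a source helps to cluster high-dimensional target data. To our knowledge, the cost of reading the source first has not been studied.

Minimax rates for a single network are due to [GLZ15, KTV17]. In Gaussian biclustering, [EGV25] show that exhaustive search can find clusters at a separation of order $1+\sqrt{KL/n}$, up to logarithms, for $K$ row and $L$ column groups. This is the closest precedent for the extra term in our source-first rate.

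Revealed labels can help to cluster a network [KMS14], but they do not explain our separation: it persists when the first stage is told the true labels on $S$. Computational thresholds for planted partitions with more than $\sqrt n$ communities are studied in [CMSW25, CGV25]. There the connectivity matrix has two parameters. Our effect comes from its having about $k^2$ unknown entries, for $k$ communities.

Algorithm 1 adapts the counting of common seed neighbors from seeded graph matching [KL14, LFP14]. Theorem 4.2 uses the conditioned second moment method, as in [BMNN16]. Theorem 4.4 combines the cumulant bound of [SW22] with the vertex count from Wigner's moment method.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $e_i$ for the standard basis vectors, and $\wedge,\vee$ for minimum and maximum. Throughout, $n$ is sufficiently large, $2\le m\le n/10^4$, and $2\le k\le n/\log^2n$. The constants $c,C$ and those in $\lesssim,\asymp$ are absolute, except that they may depend on $L,\beta,d$ where these appear. We write $f\ll f'$ for $f=o(f')$.

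## 2 Estimating Latent Variable Models by Matching

A graph distance computed from $A_P^2$ multiplies the source by itself, so a weak signal enters twice. Algorithm 1 multiplies the source by the target instead. It compares the source edges from a node into $S$ with the estimated target row of each sampled node.

Call $\pi:[n]\to S$ *balanced* if it fixes every node of $S$ and all its fibers have size $n/m$. We assume here that $m$ divides $n$. Otherwise, setting aside fewer than $m$ unsampled nodes adds $O(m/n)$ to the error.

> **Algorithm 1: Estimation by matching**
>
> 1. From $A_Q$, compute an estimate $\tilde Q\in[0,1]^{S\times S}$ of $Q[S,S]$.
> 2. For $i\notin S$ and $r\in S$, set $K_{ir}=\sum_{s\in S}A_{P;is}\tilde Q_{rs}$.
> 3. Find a balanced $\hat\pi$ maximizing $\sum_{i\notin S}K_{i\hat\pi(i)}$. This is a linear assignment problem.
> 4. Return $\hat Q_{ij}=\tilde Q_{\hat\pi(i)\hat\pi(j)}$.

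**Theorem 2.1.** *For every latent variable model with a monotone source, Algorithm 1 satisfies*
$$\mathbb E\,\ell(\hat Q)\lesssim \frac{\mathbb E\|\tilde Q-Q[S,S]\|_F^2}{m^2}+\mathbb E\min_{\pi\text{ balanced}}\frac1{n^2}\sum_i\|Q(e_i-e_{\pi(i)})\|^2+\frac{\log n}{m\gamma}.$$
*If $Q$ has $k$ communities and $\tilde Q$ is the best rank-$k$ approximation of $A_Q$, clipped to $[0,1]$, then*
$$\mathbb E\,\ell(\hat Q)\lesssim\sqrt{\frac km}+\frac{\log n}{m\gamma}.$$

The first term is the error on the observed subgraph, and the second measures how well $S$ represents the other nodes. Only the third involves the source. For $P=\rho Q$, it vanishes once $m\rho\gg\log n$, however many communities there are.

## 3 Minimax Rates for Stochastic Block Models

We now compare the best source-first estimator with the best estimator of any kind.

**Definition 3.1 (Block model risks).** Let $Q_{ij}=B_{z_iz_j}$, where $B\in[0,1]^{k\times k}$ is symmetric and the labels $z_i$ are i.i.d. uniform on $[k]$. Fix a known affine source. Set $R=\inf_{\hat Q}\sup_B\mathbb E\,\ell(\hat Q)$. Define $R_{\rm sf}$ in the same way, with the infimum restricted to source-first estimators.

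**Theorem 3.2 (Minimax rates).** *For every affine source,*
$$R\asymp1\wedge\left(\frac{k^2}{m^2+n^2\gamma}+\frac{\log k}{n\gamma}\right),\qquad
R_{\rm sf}\asymp1\wedge\left(\frac{k^2}{m^2+n^2\gamma}+\frac{\log k}{n\gamma}+\frac{k\sqrt{\log k}}{n^{3/2}\gamma}\right).$$
*The lower bound on $R_{\rm sf}$ holds even if the subspace may also depend on the true labels of the nodes in $S$.*

The first term is the cost of learning $B$. The second is the cost of locating the nodes when $B$ is known. The third is the additional cost of locating them from the source when $B$ is unknown.

If $n^2\gamma\ge m^2$, least squares on the source attains $R$. Otherwise Algorithm 2 attains it, by learning $B$ from the target and using it to decode the source. Both searches in Algorithm 2 are exhaustive.

> **Algorithm 2: Target-first least squares**
>
> 1. Fit a $k$-block model to $A_Q$ by least squares. Let $\tilde B\in[0,1]^{k\times k}$ be its connectivity matrix.
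> 2. Find $\hat\zeta\in[k]^n$ minimizing $\sum_{i<j}\big(A_{P;ij}-g(\tilde B_{\zeta_i\zeta_j})\big)^2$ over $\zeta$.
> 3. Return $\hat Q_{ij}=\tilde B_{\hat\zeta_i\hat\zeta_j}$.

**Corollary 3.3 (The cost of reading the source first).** *Taking the supremum over $k$ and all affine sources,*
$$\sup\frac{R_{\rm sf}}{R}\asymp1\vee\left(\frac{m^2}{n\log n}\right)^{1/3}.$$
*The same holds if only the sources $P=\rho Q$ are allowed.*

The threshold is where the $\binom m2$ bits of the target subgraph become comparable to the $n\log k$ bits needed to label every node.

**Remark 3.4 (Other relationships).** Below the threshold, the conclusion needs no entrywise relationship. Let $k\le\sqrt{n\log n}$. Enlarge the class of Definition 3.1 by any pairs in which $P$ has $k$ blocks, has entries at most $g(1)$, and satisfies
$$b\|Q(e_i-e_j)\|\le\|P(e_i-e_j)\|\quad\text{for all }i,j.$$
This allows $Q$ to coarsen $P$, as in [JMMS24]. Source-first estimators still attain the minimax rate of the enlarged class (Appendix A.5).

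The separation also occurs for smooth models. Let $\mathcal H$ consist of the symmetric $f_Q:[0,1]^d\times[0,1]^d\to[0,1]$ with $|f_Q(x,y)-f_Q(x',y)|\le\|x-x'\|^\beta$. Here $0<\beta\le1$, and the latent variables are uniform.

**Proposition 3.5 (Hölder models).** *Let the source be affine with $1\le n\gamma\le\sqrt n$. For a suitable $k$, Algorithm 2 satisfies*
$$\sup_{\mathcal H}\mathbb E\,\ell(\hat Q)\lesssim m^{-\frac{2\beta}{\beta+d}}+\frac{\log m}{m}+\frac{\log m}{n\gamma}.$$
*Every source-first estimator has $\sup_{\mathcal H}\mathbb E\,\ell(\hat Q)\gtrsim(n^3\gamma^2)^{-\frac{\beta}{2\beta+d}}$.*

For example, take $\beta=1$, $d=10$, $m\asymp n^{0.88}$ and $n\gamma=n^{0.16}$. Algorithm 2 has error $O(n^{-0.16}\log n)$, while source-first estimators have worst-case error $\Omega(n^{-0.11})$.

## 4 Sources That Look Like Noise

One might hope to screen candidate sources by testing each for structure. In the following model, every such test fails on a source that suffices for transfer.

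**Definition 4.1 (Sign model).** Let $\Sigma$ be a symmetric $k\times k$ matrix with independent uniform signs on and above the diagonal. Let the labels be i.i.d. uniform, and set $Q_{ij}=\frac12+\frac14\Sigma_{z_iz_j}$. The source is affine, and $p=g(1/2)$. Probabilities and expectations include the randomness of $\Sigma$.

The constant estimator $1/2$ has error $1/16$ in this model.

**Theorem 4.2.** *In the sign model, suppose $k\gg\sqrt n$ and $\gamma\ll k/n^{3/2}$. Then the total variation distance between the law of $A_P$ and $G(n,p)$ tends to zero. Moreover, every source-first estimator has $\mathbb E\,\ell(\hat Q)\ge1/32$, even if its subspace may depend on the true labels on $S$.*

**Corollary 4.3.** *Let $m=o(n)$. In each case below, one can choose $k$ and a source $P=\rho Q$ satisfying the hypotheses of Theorem 4.2.*

1. *If $m\gg\sqrt n\log n$, Algorithm 2 has error $O(k^2/m^2)=o(1)$.*
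2. *If $m\gg n^{3/4}\sqrt{\log n}$, Algorithm 1 has error $o(1)$.*

The rate in part 1 is the one that [JMMS24] obtain, up to a logarithm, from a source that can be clustered exactly.

Our bound for Algorithm 2 needs $n\gamma\gg\log k$, whereas our bound for Algorithm 1 needs $m\gamma\gg\log n$. The next result shows that low-degree polynomials need essentially the stronger condition.

**Theorem 4.4 (Low-degree lower bound).** *In the sign model, let $\sqrt n\le k\le m$, $D\ge1$ and $m\gamma\le\frac12(16D)^{-8}$. Fix $S$ and distinct $i,j\notin S$. Let $\hat Q_{ij}$ be a polynomial of degree at most $D$ in $A_P$, whose coefficients are arbitrary functions of $(A_Q,\Sigma,z_S)$. Then*
$$\mathbb E(\hat Q_{ij}-Q_{ij})^2\ge\tfrac1{16}(1-C/k).$$

Under the hypotheses of Theorem 4.2, $k\le m\le n^{3/4-\delta}$ implies $m\gamma\le n^{-2\delta}$. Polynomials of degree $n^{\delta/5}$ then do asymptotically no better than the constant estimator. This is evidence that the exponent $3/4$ cannot be improved in this model. It is not a proof against all polynomial-time algorithms.

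## 5 Conclusion

In the block models studied here, the source can be read first at no cost in rate exactly when the target has $O(\sqrt{n\log n})$ nodes. A larger target can supply the connectivity matrix needed to decode the source, even when the source has no detectable structure of its own.

Two questions remain. First, our thresholds are determined only up to constants, and the computational one up to logarithmic factors. Second, our algorithms use an entrywise relationship between the networks. We do not know the weakest relationship under which the target can play this role.

## A Proofs

### A.1 Preliminaries

Write $\bar p=g(1)$, so that $b\le\bar p$. We use Chernoff's and Bernstein's inequalities, which also hold for sampling without replacement [Hoe63].

Call a labeling *admissible* if all $k$ communities have size in $[n/(2k),2n/k]$. Let $\mathcal B$ be the event that $z$ is admissible. For uniform labels, $\mathbb P(\mathcal B^c)\le2ke^{-n/(8k)}\le n^{-2}$.

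We use three standard facts about mutual information.

- **(F1)** For any fixed law $\mathbb P'$, $I(U;V)\le\mathbb E\,\mathrm{KL}(\mathbb P_{V|U}\|\mathbb P')$. Also $\mathrm{KL}\le\chi^2$.
- **(F2)** (Pinsker) For a uniform sign $\sigma$, $\mathbb E\big[\mathbb E[\sigma|V]^2\big]\le2I(\sigma;V)$.
- **(F3)** (Fano) If $U$ is uniform on $[k]$ and is guessed from $V$ with success probability $s$, then $s\log k\le I(U;V)+H_2(s)$, where $H_2$ is the binary entropy in nats.

**Lemma A.1 ([KTV17, Proposition 2.3]).** *Let a graph be drawn from a symmetric $\Theta\in[0,r]^{N\times N}$, and let $2\le k\le N$. The least squares fit $\hat\Theta$ among $k$-block matrices with entries in $[0,r]$ satisfies*
$$\mathbb E\|\hat\Theta-\Theta\|_F^2\lesssim\min_{\Theta'\ k\text{-block}}\|\Theta'-\Theta\|_F^2+r(k^2+N\log k).$$

[KTV17] set the diagonals to zero. Restoring them costs at most $r^2N$, which the bound absorbs.

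**Lemma A.2.** *Let $\xi$ have independent centered coordinates, with $|\xi_e|\le1$ and variances at most $\bar p$. If $\|v\|_\infty\le1$, then $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\bar p\|v\|^2}$. If $\mathcal V$ is finite, $\lambda>0$, and $\lambda\|v\|_\infty\le\bar p$ on $\mathcal V$, then*
$$\mathbb E\max_{v\in\mathcal V}\big(\langle v,\xi\rangle-\lambda\|v\|^2\big)\le(\bar p/\lambda)\log|\mathcal V|.$$

*Proof.* The first claim follows from $e^y\le1+y+y^2$ on $[-1,1]$. It shows that each term of the maximum, multiplied by $\lambda/\bar p$, has exponential moment at most one. Sum over $\mathcal V$ and apply Jensen's inequality. ∎

**Lemma A.3 (Selection).** *Let $A_e\sim\mathrm{Bernoulli}(g(q_e))$ be independent for $e\in E$, and let $G'=g$. If $\hat v$ maximizes $\sum_e(A_ev_e-G(v_e))$ over a finite set $\mathcal V\subset[0,1]^E$, then*
$$\mathbb E\|\hat v-q\|^2\le2L\min_{v\in\mathcal V}\|v-q\|^2+16\gamma^{-1}\log|\mathcal V|.$$

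*Proof.* Let $\xi=A-g(q)$. The objective at $v$, minus its value at $q$, equals
$$\langle v-q,\xi\rangle-\sum_e\big[G(v_e)-G(q_e)-g(q_e)(v_e-q_e)\big].$$
The sum lies between $\frac b2\|v-q\|^2$ and $\frac{Lb}2\|v-q\|^2$. Comparing $\hat v$ with the point $v^*\in\mathcal V$ closest to $q$ gives
$$\tfrac b4\|\hat v-q\|^2\le\big(\langle\hat v-q,\xi\rangle-\tfrac b4\|\hat v-q\|^2\big)-\langle v^*-q,\xi\rangle+\tfrac{Lb}2\|v^*-q\|^2.$$
Take expectations and apply Lemma A.2 with $\lambda=b/4$. ∎

### A.2 Proof of Theorem 2.1

Condition on $Q$. Put $\varepsilon=m^{-2}\|\tilde Q-Q[S,S]\|_F^2$ and
$$\mathsf d(i,r)=\frac1n\sum_{j\in[n]}(Q_{ij}-Q_{rj})^2,\qquad \mathsf d_S(i,r)=\frac1m\sum_{s\in S}(Q_{is}-Q_{rs})^2.$$
By Bernstein's inequality and a union bound, with probability at least $1-1/n$, all pairs $i,r\in[n]$ satisfy
$$\mathsf d\le2\mathsf d_S+C\frac{\log n}m,\qquad \mathsf d_S\le2\mathsf d+C\frac{\log n}m.\tag{1}$$

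Condition also on $(S,A_Q)$. For balanced $\pi$, define $v^\pi_{is}=\tilde Q_{\pi(i)s}$ on $E=S^c\times S$. Every row of $\tilde Q$ is used $n/m-1$ times, so $\sum_eG(v_e^\pi)$ does not depend on $\pi$. Thus $\hat\pi$ maximizes the objective of Lemma A.3, whatever $g$ is.

Balance also gives $\sum_{(i,s)\in E}(v^\pi_{is}-Q_{\pi(i)s})^2\le nm\varepsilon$. There are at most $m^n$ maps, so Lemma A.3 and the triangle inequality yield
$$\mathbb E\,\frac1n\sum_i\mathsf d_S(i,\hat\pi(i))\lesssim\mathbb E\varepsilon+\mathbb E\min_\pi\frac1n\sum_i\mathsf d_S(i,\pi(i))+\frac{\log m}{m\gamma}.\tag{2}$$
Now pass from $\tilde Q_{\hat\pi(i)\hat\pi(j)}$ to $Q_{ij}$ through $Q_{\hat\pi(i)\hat\pi(j)}$ and $Q_{\hat\pi(i)j}$. For uniform $i$, the node $\hat\pi(i)$ is uniform on $S$. Hence
$$\ell(\hat Q)\le3\varepsilon+\frac3n\sum_j\mathsf d_S(j,\hat\pi(j))+\frac3n\sum_i\mathsf d(i,\hat\pi(i)).$$
Together with (1) and (2), this proves the first claim.

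For the second, let community $h$ have $n_h$ nodes, of which $m_h$ are sampled. Some balanced map keeps all but $\sum_h(n_h-m_hn/m)_+$ nodes in their own communities. The expected fraction of exceptions is at most $\sum_h\sqrt{n_h/(nm)}\le\sqrt{k/m}$.

Finally, the rank-$k$ approximation differs from $Q[S,S]$ by a matrix of rank at most $2k$ and norm at most $2\|A_Q-Q[S,S]\|$. Since $\mathbb E\|A_Q-Q[S,S]\|^2\lesssim m$ [Ver18, Section 4.4], we get $\mathbb E\varepsilon\lesssim1\wedge(k/m)$. ∎

### A.3 Proof of Theorem 3.2: Upper Bounds

Suppose first that $n^2\gamma\ge m^2$. Apply Lemma A.1 to $A_P$ with $r=\bar p$, and return $(\hat P-a)/b$ clipped to $[0,1]$. This estimator is source-first. Its error is $O(k^2/(n^2\gamma)+\log k/(n\gamma))$, which proves both upper bounds in this case.

Now suppose $m^2\ge n^2\gamma$. Then $m\ge n\gamma$, so the next two lemmas give the bounds on $R$ and $R_{\rm sf}$ respectively.

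**Lemma A.4.** *Suppose the labels are i.i.d. uniform and $|Q_{ij}-B_{z_iz_j}|\le\delta$ for all $i,j$. For an affine source, Algorithm 2 satisfies*
$$\mathbb E\,\ell(\hat Q)\lesssim\delta^2+\frac{k^2}{m^2}+\frac{\log k}m+\frac{\log k}{n\gamma}.$$

*Proof.* We may assume $k\le m$. Let $\tilde Q_{rs}=\tilde B_{\tilde z_r\tilde z_s}$ be the fit from step 1. Call a community *poor* if it has fewer than $m/(2k)$ sampled nodes. The number $K$ of poor communities satisfies $\mathbb EK/k\le e^{-m/(8k)}\lesssim k^2/m^2$.

For each node $i$ outside the poor communities, independently choose a uniform sampled node $\pi(i)$ in its community, and set $\zeta_i=\tilde z_{\pi(i)}$. Label the remaining nodes arbitrarily. On $\mathcal B$, a community that is not poor has $n_h/m_h\le4n/m$. Averaging over $\pi$ therefore gives
$$\min_\zeta\frac1{n^2}\sum_{i\ne j}(\tilde B_{\zeta_i\zeta_j}-Q_{ij})^2\le8\delta^2+\frac{32}{m^2}\|\tilde Q-Q[S,S]\|_F^2+\frac{4K}k.$$
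Lemma A.1 bounds the expectation of the middle term.

For affine $g$, step 2 maximizes the objective of Lemma A.3 over at most $k^n$ candidates. Apply that lemma given $(Q,S,A_Q)$. The diagonal and the event $\mathcal B^c$ add $O(1/n)$. ∎

**Lemma A.5.** *In the model of Definition 3.1, some source-first estimator satisfies*
$$\mathbb E\,\ell(\hat Q)\lesssim\frac{k^2}{m^2}+\frac{\log k}{n\gamma}+\frac{k\sqrt{\log k}}{n^{3/2}\gamma}.$$

*Proof.* We cluster the source by a clipped cross-validation score and then average the target over the resulting blocks. Condition on an admissible $z$.

*The score.* Index vectors by pairs $i<j$, and put $Y=A_P-a$, $\nu=\mathbb EY=bQ$ and $\xi=Y-\nu$. An admissible labeling $\zeta$ divides the pairs into at most $k^2$ cells $J$, one for each unordered pair of labels. Let $N_J=|J|$.

Cut each cell, by a fixed rule, into two halves whose sizes differ by at most one. Each half has at least $N_J/3$ pairs. Single and double primes will denote averages over the two halves. Set
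$$t=n\log k,\qquad T=2\bar p\,(1\vee k/\sqrt t),\qquad F(\zeta)=\sum_JN_J\,(Y'_J\wedge T)\,Y''_J .$$
Let $\hat\zeta$ maximize $F$ over the at most $e^t$ admissible labelings. Let $\Delta_\zeta$ be the sum of squared deviations of $\nu$ from its cell means. We claim that
$$\mathbb E\Delta_{\hat\zeta}\lesssim\bar p\,(t+k\sqrt t)+k^2b^2.\tag{3}$$

Put $\eta_J=(Y_J'\wedge T)-\nu_J'$. Then $\eta_J\le\xi'_J$ and $|\eta_J|\le|\xi_J'|\wedge T$. Since $\nu\ge0$,
$$F(\zeta)\le\sum_JN_J\nu_J'\nu_J''+\sum_JN_J(\nu_J'\xi_J''+\nu_J''\xi_J')+U_\zeta,\qquad U_\zeta=\sum_JN_J\eta_J\xi_J''.$$

*The constant term.* The average of $\nu'_J$ and $\nu''_J$ is within $b/(2N_J)$ of the cell mean. By AM–GM, the first sum is at most $\|\nu\|^2-\Delta_\zeta+k^2b^2$.

*The linear term.* Write the second sum as $\langle2\nu+v_\zeta,\xi\rangle$. For $e$ in the first half of $J$, we have $v_{\zeta,e}=2(\nu_J''-\nu_e)+O(b/N_J)$, and symmetrically in the second half. Hence $\|v_\zeta\|^2\lesssim\Delta_\zeta+k^2b^2$ and $\|v_\zeta\|_\infty\le3\bar p$. Lemma A.2, with a small constant $\lambda$, gives
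$$\mathbb E\langle2\nu+v_{\hat\zeta},\xi\rangle\le\tfrac12\mathbb E\Delta_{\hat\zeta}+k^2b^2+C\bar pt.$$

*The quadratic term.* Let $V_J=N_J\eta_J^2/T$, so that $\mathbb EV_J\le3\bar p/T$. For $x\le T$, Bernstein's inequality gives $\mathbb P(|\xi_J'|>x)\le2e^{-N_Jx^2/(6T)}$. Since $|\eta_J|\le T$, it follows that $\mathbb P(V_J>y)\le2e^{-y/6}$ for all $y>0$.

Take $s=1/(6T)$. Apply Lemma A.2 to the second half of $J$, given the first, and then use $e^y\le1+y+y^2e^y$ for $y\ge0$:
$$\mathbb Ee^{sN_J\eta_J\xi_J''}\le\mathbb Ee^{\bar pV_J/(12T)}\le1+C\bar p^2/T^2.$$
The cells are independent, so $\log\mathbb Ee^{sU_\zeta}\le Ck^2\bar p^2/T^2\le Ct$. Summing over labelings gives $\mathbb E\max_\zeta U_\zeta\lesssim Tt\lesssim\bar p(t+k\sqrt t)$.

*The true labeling.* For $\zeta=z$, the vector $\nu$ is constant on cells. Also $(Y_J'-T)_+\le(\xi_J'-T/2)_+\le(\xi'_J)^2/(2T)$. Therefore
$$\mathbb EF(z)\ge\|\nu\|^2-\frac{3k^2b\bar p}{2T}\ge\|\nu\|^2-\bar pk\sqrt t.$$
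Combining these four estimates with $F(\hat\zeta)\ge F(z)$ proves (3).

*Using the target.* On each cell $J$ of $\hat\zeta$, let $\hat Q$ be the average of $A_Q$ over the $M_J$ observed pairs, or zero if $M_J=0$. Extend it blockwise to the diagonal. This estimator is source-first.

The set $S$ is independent of $(z,\hat\zeta)$. Given the number of sampled nodes in each part, a random observed pair in $J$ is uniform in $J$. By Jensen's inequality, the mean squared error on $J$ is at most twice the variance of $Q$ within $J$, plus $\mathbb E[1/(M_J\vee1)]$.

We may assume $m\ge8k$. Each part then has at least $m/(4k)$ sampled nodes, except with probability $e^{-m/(16k)}$. So $\mathbb E[1/(M_J\vee1)]\lesssim k^2/m^2$, and
$$\mathbb E\,\ell(\hat Q)\lesssim\frac{\mathbb E\Delta_{\hat\zeta}}{n^2b^2}+\frac{k^2}{m^2}+\frac1n.$$
Substituting (3) finishes the proof. ∎

### A.4 Proof of Theorem 3.2: Lower Bounds

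We extend the sign model to
$$Q_{ij}=\tfrac12\big(1+\epsilon\,w_iw_j\Sigma_{z_iz_j}\big),\qquad0<\epsilon\le\tfrac12.\tag{4}$$
The weights $w_i\in[0,1]$ are i.i.d., independent of $(z,\Sigma)$, and satisfy $\mathbb Ew_i^2\ge0.9$. They equal one except in the proof of Proposition 3.5.

Let $p=g(1/2)$. Since $4p(1-p)\ge2p\ge\bar p$, each source edge has $\chi^2$-divergence from $\mathrm{Bernoulli}(p)$ at most
$$\vartheta^2:=\frac{b^2\epsilon^2}{4p(1-p)}\le\gamma\epsilon^2.$$
Each target edge has $\chi^2$-divergence at most $\epsilon^2$ from $\mathrm{Bernoulli}(1/2)$. We condition on $S$ throughout.

**The first term.** Fix distinct $i,j\notin S$. Reveal $z$ and every sign except $\sigma=\Sigma_{z_iz_j}$. In expectation, at most $4n^2/k^2$ source pairs and $m^2/k^2$ target pairs depend on $\sigma$. Choose
$$\epsilon^2=\tfrac1{16}\Big(1\wedge\frac{k^2}{m^2+n^2\gamma}\Big).$$
By (F1), the data carry information at most $1/4$ about $\sigma$. By (F2), its expected posterior variance is at least $1/2$. Summing over $i,j$ gives $R\gtrsim\epsilon^2$.

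**The second term.** Fix a matrix $\Sigma$ in which any two rows differ in at least $ck$ places. For large $k$, a random matrix works by Hoeffding's inequality. For bounded $k$, take $2I-\mathbf 1\mathbf 1^T$.

Choose $\epsilon^2=\frac14(1\wedge\frac{\log k}{n\gamma})$. Fix $i\notin S$ and reveal all other labels. By (F1), the data carry information at most $\frac14\log k$ about $z_i$. Let $z'$ be a draw from its posterior. Since $H_2(0.9)<0.33<0.65\log2$, (F3) gives $\mathbb P(z'\ne z_i)\ge0.1$. Hence
$$\mathbb E\sum_{j\ne i}\operatorname{Var}(Q_{ij}\mid\text{data},z_{-i})=\frac{\epsilon^2}8\,\mathbb E\sum_{j\ne i}(\Sigma_{z_iz_j}-\Sigma_{z'z_j})^2\gtrsim\epsilon^2n\,\mathbb P(z'\ne z_i,\mathcal B)\gtrsim\epsilon^2n.$$
Summing over $i$ gives $R\gtrsim\epsilon^2$.

**The third term.** For bounded $k$, it is dominated by the second. Otherwise, apply the next lemma with $\epsilon^2=c\,(1\wedge k\sqrt{\log k}/(n^{3/2}\gamma))$. Since $R_{\rm sf}\ge R$, this completes the proof of Theorem 3.2.

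**Lemma A.6.** *There are constants $k_0,c_0>0$ such that the following holds in model (4). If $k\ge k_0$ and $n^3\vartheta^4\le c_0k^2\log k$, then every source-first estimator has $\mathbb E\,\ell(\hat Q)\ge\epsilon^2/8$, even if its subspace may depend on $z_S$.*

*Proof.* We first show that the source says little about one label, even given all the others. We then turn this into a statement about subspaces.

*One label.* Fix $i\notin S$ and condition on $(z_{-i},w)$. Let $n_h$ count the other nodes with label $h$. Let $\mathbb P'$ be the law of $A_P$ when $i$ is placed in a new community with fresh independent signs. This law does not depend on $z_i$.

Given $z_i$, let $U_h$ collect the edge indicators from $i$ to community $h$. Let $V_h$ collect those between communities $z_i$ and $h$ that do not involve $i$. Under the true law, these two groups share the sign $\sigma=\Sigma_{z_ih}$. Under $\mathbb P'$, they have the same marginals and are independent. Under both laws, the pairs $(U_h,V_h)$ are independent of each other and of the remaining edges, whose law is unchanged.

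The likelihood ratio for $(U_h,V_h)$ is $1+\mathbb E[\sigma|U_h]\,\mathbb E[\sigma|V_h]$. By (F1) and (F2), its $\chi^2$-divergence is at most $(2n_h\vartheta^2)(2n_{z_i}n_h\vartheta^2)$. Summing over $h$ and averaging over the labels gives
$$I(z_i;A_P\mid z_{-i},w)\le4\vartheta^4\,\frac nk\,\mathbb E\sum_hn_h^2\le\frac{8n^3\vartheta^4}{k^2}.$$

Let $\mu_i\in\mathbb R^k$ be the posterior of $z_i$ given $\mathcal F_i=\sigma(A_P,w,z_{-i},z_S)$. For suitable $c_0,k_0$, (F3) gives $\mathbb E\|\mu_i\|^2\le\mathbb E\|\mu_i\|_\infty\le10^{-4}$ when $i\notin S$. Including the nodes of $S$, we get $\sum_i\mathbb E\|\mu_i\|^2\le2\cdot10^{-4}n$.

*The subspace.* Let $\Pi$ project onto the span of the estimator's subspace and $\mathbf 1$. Let $Z\in\{0,1\}^{n\times k}$ be the membership matrix, $W=\operatorname{diag}(w)$, and $M=W\Pi W$. Let $M^\circ$ be $M$ with its diagonal set to zero. Then
$$\|\Pi WZ\|_F^2=\operatorname{tr}M+\sum_i(M^\circ Z)_{i,z_i}.$$
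Row $i$ of $M^\circ Z$ is $\mathcal F_i$-measurable, so the $i$th summand has conditional mean $\langle(M^\circ Z)_{i\cdot},\mu_i\rangle$. Since $0\preceq M\preceq I$, we have $\|M^\circ\|\le1$ and $\|M^\circ Z\|_F^2\le n$. By Cauchy–Schwarz,
$$\mathbb E\|\Pi WZ\|_F^2\le10^{-4}n+1+\sqrt{2\cdot10^{-4}}\,n\le0.015n.$$

Put $X=WZ\Sigma Z^TW$. For large $k_0$, with probability at least $0.99$, both $\mathcal B$ and $\|\Sigma\|\le3\sqrt k$ hold [FK81]. On that event,
$$\|\Pi X\|_F^2\le\|\Pi WZ\|_F^2\,\|\Sigma\|^2\|Z\|^2\le18n\|\Pi WZ\|_F^2.$$
Always $\|X\|_F^2\le n^2$, so $\mathbb E\|\Pi X\|_F^2\le0.28n^2$. On the other hand, $\mathbb E\|X\|_F^2=\mathbb E(\sum_iw_i^2)^2\ge0.81n^2$. Since $I-\Pi$ annihilates both $\hat Q$ and $\mathbf 1$,
$$\mathbb E\,\ell(\hat Q)\ge\frac{\epsilon^2}{4n^2}\,\mathbb E\|(I-\Pi)X\|_F^2\ge\frac{\epsilon^2}8.\qquad∎$$

### A.5 Proofs of Corollary 3.3, Remark 3.4 and Proposition 3.5

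*Proof of Corollary 3.3.* Put $k_*=\sqrt{n\log n}$. The third term in $R_{\rm sf}$ is the geometric mean of $k^2/(n^2\gamma)$ and $\log k/(n\gamma)$. It also equals the second term times $k/\sqrt{n\log k}$. So $R_{\rm sf}\asymp R$ if either $n^2\gamma\ge m^2$ or $k\le k_*$. In the remaining case,
$$\frac{R_{\rm sf}}R\lesssim\frac k{k_*}\wedge\Big(1\vee\frac{m^2}{k^2}\Big)\le1\vee\Big(\frac m{k_*}\Big)^{2/3}.$$
Conversely, the ratio is always at least one. For $m\ge k_*$, take $k=\lceil(m^2k_*)^{1/3}\rceil$ and $P=\rho Q$ with $\rho=m^2\log k/(nk^2)\le1$. Then $R\asymp k^2/m^2\asymp(k_*/m)^{2/3}$ and $R_{\rm sf}\asymp1$. ∎

*Proof of Remark 3.4.* Let $\hat P$ be the fit of Lemma A.1 with $r=\bar p$, and let $\Pi$ average over its communities. A within-community sum of squares is a weighted sum of squared pairwise row distances. Hence
$$b\|Q-\Pi Q\|_F\le\|P-\Pi P\|_F\le\|P-\hat P\|_F.$$
For any estimator $\hat Q$, the estimator $\Pi\hat Q$ is source-first, and $\ell(\Pi\hat Q)\le\ell(\hat Q)+n^{-2}\|Q-\Pi Q\|_F^2$. Since $k^2\lesssim n\log k$, the last term has mean $O(1\wedge\frac{\log k}{n\gamma})$. This is $O(R)$, and $R$ is at most the minimax risk of the enlarged class. ∎

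*Proof of Proposition 3.5.* Let $k$ be a $d$th power. Divide $[0,1]^d$ into $k$ equal cubes, and let $z_i$ index the cube containing $x_i$. The upper bound is Lemma A.4 with $k\asymp m^{d/(\beta+d)}$ and $\delta\lesssim k^{-\beta/d}$.

For the lower bound, fix a Lipschitz function $[0,1]^d\to[0,1]$ that vanishes on the boundary and has mean square at least $0.9$. Let $w$ consist of a rescaled copy in each cube, and put $w_i=w(x_i)$. These weights are independent of the labels.

Moving one argument from $x$ to $x'$ changes the function defining (4) by at most $C\epsilon(1\wedge k^{1/d}\|x-x'\|)$. It therefore belongs to $\mathcal H$ when $\epsilon=ck^{-\beta/d}$. Choose $k\asymp(n^3\gamma^2)^{d/(4\beta+2d)}$. The assumption on $n\gamma$ ensures $k_0\le k\le n/\log^2n$, and $n^3\vartheta^4\lesssim k^2$ with $k\to\infty$. Lemma A.6 gives the result. ∎

### A.6 Proofs of Theorem 4.2 and Corollary 4.3

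*Proof of Theorem 4.2.* The sign model is (4) with $\epsilon=1/2$ and $w_i=1$. By hypothesis, $\kappa:=n^3\vartheta^4/k^2\to0$. Lemma A.6 gives the claim about source-first estimators.

Let $\Lambda_{z,\Sigma}$ be the likelihood ratio of $A_P$ given $(z,\Sigma)$ with respect to $G(n,p)$. Put $\Lambda=\mathbb E_{z,\Sigma}[\mathbf 1_{\mathcal B}\Lambda_{z,\Sigma}]$, and write $\mathbb E_0$ for expectation under $G(n,p)$. Since $\mathbb E_0\Lambda=\mathbb P(\mathcal B)\to1$, it suffices to prove $\mathbb E_0\Lambda^2\le1+o(1)$. For an independent copy $(z',\Sigma')$,
$$\mathbb E_0\Lambda^2=\mathbb E\Big[\mathbf 1\{z,z'\text{ admissible}\}\prod_{i<j}\big(1+\vartheta^2\Sigma_{z_iz_j}\Sigma'_{z'_iz'_j}\big)\Big].$$

*Averaging over the signs.* Fix admissible $z,z'$ and put $u=2n/k$, so that $u^2\le n$. Form a bipartite multigraph whose vertices on each side are the unordered pairs of labels. Each node pair $\{i,j\}$ contributes one edge, from $\{z_i,z_j\}$ to $\{z_i',z_j'\}$.

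Expand the product. A set $H$ of edges contributes $\vartheta^{2|H|}$ if all its degrees are even, and zero otherwise. Every such set is an edge-disjoint union of cycles. Let $c_{2l}$ count the cycles of length $2l$, so that $c_2$ counts pairs of parallel edges. The average over the signs is then at most
$$\prod_{l\ge1}(1+\vartheta^{4l})^{c_{2l}}\le e^{\Phi},\qquad\Phi=\sum_{l\ge1}c_{2l}\vartheta^{4l}.$$

*Long cycles.* The biadjacency matrix $T$ has row and column sums at most $u^2$, so $\|T\|\le u^2$. Also $\|T\|_F^2=\binom n2+2c_2$. Thus $c_{2l}\le\operatorname{tr}(TT^T)^l\le u^{4l-4}\|T\|_F^2$. Since $\vartheta^4u^4=16\kappa n/k^2\to0$, summing the geometric series gives $\Phi\le2\vartheta^4c_2+16\kappa^2$.

*Parallel edges.* Let $N_{hh'}=\#\{i:z_i=h,z_i'=h'\}$. Let $X$ count the pairs $i<j$ that agree in both labelings. Then $\|N\|_F^2=n+2X$ and $\|N\|\le u$.

Write two parallel edges as $\{i,j\}$ and $\{i',j'\}$, with $z_i=z_{i'}$ and $z_j=z_{j'}$. If $z'$ matches the endpoints in the same way, there are at most $(n+2X)^2-n^2$ choices. If it matches them crosswise, there are at most $\|N^TN\|_F^2\le u^2(n+2X)$. Therefore
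$$\Phi\le\vartheta^4(12nX+8X^2)+8\kappa+16\kappa^2.$$

*Averaging over the labels.* Let $X_i$ count the $j<i$ that agree with $i$ in both labelings, and put $\bar X=\sum_i(X_i\wedge u)$. For admissible labelings, $X=\bar X\le nu$. Without conditioning on admissibility, $X_i$ has mean at most $n/k^2$ given the earlier labels. Since $e^y\le1+2y$ on $[0,1]$,
$$\mathbb Ee^{s\bar X}\le\exp(2sn^2/k^2)\qquad\text{for }0\le s\le1/u.\tag{5}$$

If $X\le n$, then $\Phi\le20\vartheta^4nX+o(1)$. Here $s=20\vartheta^4n$ satisfies $su=40\kappa k/n\le1$. By (5), this case contributes at most $e^{40\kappa+o(1)}=1+o(1)$.

If $X>n$, then
$$\vartheta^4(12nX+8X^2)\le20\vartheta^4nuX=\frac{80\kappa X}u\le\frac Xu-\frac n{2u}.$$
By (5), this case contributes at most $\exp(n/k-k/4+o(1))=o(1)$. ∎

*Proof of Corollary 4.3.* For part 1, put $\omega=m/(\sqrt n\log n)$. Take $k=\lceil m\omega^{-1/4}\rceil$ and $\rho=\omega^{1/2}(\log n)/n$. Then $\sqrt n\ll k\le n/\log^2n$ and $\rho n^{3/2}/k\le\omega^{-1/4}\to0$. Lemma A.4 bounds the error by $O(\omega^{-1/2})=O(k^2/m^2)$.

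For part 2, take $k=\lceil n^{3/4}\sqrt{\log n}\rceil\ll m$. We can choose $\rho$ with $(\log n)/m\ll\rho\ll k/n^{3/2}$. Now apply Theorem 2.1. ∎

### A.7 Proof of Theorem 4.4

We use the following bound for binary observations.

**Theorem A.7 ([SW22, Sections 2.3 and 2.5]).** *Let $X\in[\tau_0,\tau_1]^N$ be random, with $0<\tau_0\le\tau_1<1$. Let $Y_e\sim\mathrm{Bernoulli}(X_e)$ be conditionally independent, and let $x$ be a bounded function of $X$. Every polynomial $f$ of degree at most $D$ satisfies*
$$\mathbb E(f(Y)-x)^2\ge\mathbb Ex^2-\sum_{H\subset[N],\,|H|\le D}\frac{\operatorname{Cum}\big(x,(X_e)_{e\in H}\big)^2}{(\tau_0(1-\tau_1))^{|H|}},$$
*where $\operatorname{Cum}$ is the joint cumulant.*

Relabel so that $\{i,j\}=\{1,2\}$. Condition on $\mathcal G=(A_Q,\Sigma,z_S)$, under which the unsampled labels remain i.i.d. uniform. Apply Theorem A.7 with $X=P$ and $x=\Sigma_{z_1z_2}$.

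The entries of $P$ are $p\pm b/4$, and $(p-b/4)(1-p-b/4)\ge p/8\ge\bar p/16$. Let $H^+$ be $H$ with an extra copy of the edge $\{1,2\}$. Let $\kappa_H$ be the conditional joint cumulant of the variables $\Sigma_{z_rz_{r'}}$ over the edges $rr'$ of $H^+$. It suffices to prove
$$\sum_{|H|\le D}\gamma^{|H|}\,\mathbb E\kappa_H^2\le C/k.\tag{6}$$

A cumulant vanishes if its arguments split into two independent groups, so we may assume that $H^+$ is connected. Let $e=|H|$, and suppose $H^+$ has $v\ge2$ unsampled and $s$ sampled vertices. Connectivity gives $v+s\le e+2$, and hence $s\le e$.

*Bounding one cumulant.* The moment formula writes $\kappa_H$ as a linear combination of products of conditional moments, indexed by the partitions of the $e+1$ edges. The absolute coefficients sum to at most $(e+1)^{e+1}$.

Fix a partition, and build a multigraph $\Gamma$ from two copies of each part. Give each copy its own unsampled vertices, and let all copies share the sampled vertices. The expected square of the corresponding product is the expected product of the signs over the edges of $\Gamma$, with independent uniform vertex labels. This is the probability that every unordered label pair occurs on an even number of edges.

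Suppose $\Gamma$ has $V\le4(e+1)$ vertices and $K$ components. It has $2(e+1)$ edges, so an even labeling uses at most $e+1$ distinct label pairs. The graph that these pairs form on the labels has at most $K$ components, and so has at most $e+1+K$ vertices. The probability of an even labeling is therefore at most $V^Vk^{e+1+K-V}$.

Identifying two vertices never increases the number of vertices minus the number of components. Such identifications turn $\Gamma$ into two copies of $H^+$ glued along the sampled vertices. Hence $V-K\ge2v+s-2$. Minkowski's inequality now gives
$$\mathbb E\kappa_H^2\le(e+1)^{2e+2}(4e+4)^{4e+4}\,k^{e+3-2v-s}.$$

*Summing.* There are at most $n^{v-2}m^s(e+2)^{2e}$ graphs $H$ with given $(e,v,s)$. Since $n\le k^2$, $k\le m$ and $s\le e$,
$$n^{v-2}m^s\gamma^ek^{e+3-2v-s}=\frac1k\Big(\frac n{k^2}\Big)^{v-2}\Big(\frac mk\Big)^s(k\gamma)^e\le\frac{(m\gamma)^e}k.$$
For each $e\le D$, there are at most $(e+1)^2$ choices of $(v,s)$. The remaining factors multiply to at most $(4e+4)^{8e+8}\le4^8(16D)^{8e}$. Thus the left side of (6) is at most
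$$\frac{4^8}k\sum_{e\ge0}\big((16D)^8m\gamma\big)^e\le\frac{2\cdot4^8}k.\qquad∎$$
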